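# The Speed Limit of Safe Gaussian Exploration with Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safely Exploring Policy Gradient spends a performance budget on changing the mean and variance of a linear Gaussian policy. Where performance is flat, its step sizes and their later refinements need order $b^{-1/2}$ updates to cover a fixed distance, where $b$ is the normalized budget. We determine how far this can be improved for discounted tasks with real actions, bounded rewards and features, and exact evaluations of performance and gradient. As $b\to0$, the minimax number of updates for deterministic algorithms is $\Theta(\log(1/b))$. We find the exact leading constant for a change of variance alone, and for a change of mean at frozen variance. For a general target at large hyperbolic distance $d$, the constant is asymptotic to $2d/(\pi\arccos\gamma^2)$, where $\gamma$ is the discount factor. Randomization, even with failure probability $1/3$, saves at most a factor of order $(\log\log(1/b))^2$.

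**Keywords:** Policy Gradient, Safe Exploration, Lower Bounds, Optimal Recovery

## 1. Introduction

An agent that learns on a running system has to answer for every policy it deploys. Policy gradient methods can be made safe in this sense by deriving the step size from a lower bound on the performance change (Pirotta et al., 2013; Papini et al., 2017). Papini, Battistello and Restelli (2018) replaced monotonic improvement with an *exploration budget* $B$, the amount of performance that may still be lost. Their algorithm, SEPG, takes the largest steps in the mean and variance of a Gaussian policy that their bounds can certify within this budget.

The budget matters most where the gradient offers no help. In their Mountain Car experiment, a small initial grant has to pay for raising the variance before the goal is ever seen. In a flat region, their steps have length proportional to $\sqrt B$. Later work sharpened and generalized the bounds (Papini et al., 2020, 2022; Yuan et al., 2022). These bounds are still quadratic, so a fixed distance still costs order $B^{-1/2}$ updates. Recent lower bounds for policy gradient concern sample complexity without safety constraints (Paczolay et al., 2026; Cesani et al., 2026).

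We ask how many updates a safe algorithm needs to reach a given policy, in the exact-gradient setting in which SEPG is derived. For deterministic algorithms and small budgets, the answer is of order $\log(1/B)$. Using all past evaluations therefore improves exponentially on the quadratic bounds. We find the leading constant exactly when only the variance has to change, or when the variance is frozen. For general targets we find it to first order in the distance. This also measures the value of an adaptive variance: for a large shift $D$ of the mean, it reduces the constant from linear to logarithmic in $D$, and no further.

The results come from a two-sided description of performance functions. Along the mean or the log-variance, performance is holomorphic in a strip whose width depends only on $\gamma$. Conversely, bounded holomorphic functions on any wider strip, real on the real line, become performance functions after scaling and localization.

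Several ingredients have precedents. Recovering bounded holomorphic functions by Blaschke products is classical (Osipenko, 1976; Micchelli and Rivlin, 1977), as is the resisting-oracle argument (Nemirovski and Yudin, 1983). Our converse is inspired by Nacu and Peres (2005), who related analyticity in the bias of a coin to simulation with exponential tails. Jerbi et al. (2022) bound derivatives of all orders of the performance. Safe Bayesian optimization also uses all past evaluations, but assumes a kernel and a norm bound (Sui et al., 2015). Here the regularity follows from the policy class and is shown to be sharp.

Section 2 fixes the setting. Section 3 gives a performance bound with memory and its converse. Section 4 defines the transfer problem, Section 5 gives an algorithm for it, and Section 6 states the lower bounds. All proofs are in Appendix A.

## 2. Preliminaries

Fix known constants $R,M>0$, $\gamma\in(0,1)$ and $m\ge1$. A *task* is a Markov decision process together with a feature map. It has a measurable state space, action space $\mathbb R$, an arbitrary transition kernel and initial distribution, rewards $|\mathcal R(s,a)|\le R$, and features $\boldsymbol\phi(s)\in[-M,M]^m$. The policy with parameter $\boldsymbol\theta=(\boldsymbol v,w)$ and its performance are

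$$\pi_{\boldsymbol\theta}(\cdot|s)=\mathcal N(\boldsymbol v^T\boldsymbol\phi(s),\sigma^2),\quad \sigma=e^w,\qquad J(\boldsymbol\theta)=\mathbb E\sum_{h\ge0}\gamma^h\mathcal R(s_h,a_h).$$

An algorithm starts from a given $\boldsymbol\theta^0$ and deploys $\boldsymbol\theta^1,\boldsymbol\theta^2,\dots$. For each $t\ge0$ it observes $J(\boldsymbol\theta^t)$ and $\nabla J(\boldsymbol\theta^t)$ exactly. The next policy may be any measurable function of the history. In the *frozen-variance* setting, $w$ stays at $w^0$ and the gradient is taken in $\boldsymbol v$ only.

Given a budget $B>0$, the safety constraint is

$$J(\boldsymbol\theta^t)\ge J(\boldsymbol\theta^0)-B\quad\text{for all }t.\tag{1}$$

This is the fine-tuning constraint of Papini et al. (2018), seen from a moment at which the budget, granted or earned, equals $B$. We write

$$b=(1-\gamma)B/R,\qquad \Lambda=\log(1/b).$$

Limits as $b\to0$ are taken with everything else fixed.

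## 3. Safe Updates with Memory

In this section, we bound performance along a segment using all the evaluations made on it. A *leg* of length $L$ is a segment $\boldsymbol\theta(x)$, $0\le x\le L$, of one of two kinds. Each kind has a growth factor $\chi$ and a width $\rho$, which solves $\chi(\rho)=1/\gamma$.

| Leg | $\boldsymbol\theta(x)$ | $\chi(y)$ | Width $\rho$ |
|---|---|---|---|
| Mean | $(\boldsymbol v+x\sigma\boldsymbol e,\,w)$, with $M\lVert\boldsymbol e\rVert_1=1$ | $e^{y^2/2}$ | $\rho_v=\sqrt{2\log(1/\gamma)}$ |
| Variance | $(\boldsymbol v,\,w\pm x)$ | $(\cos 2y)^{-1/2}$ | $\rho_w=\frac12\arccos\gamma^2$ |

Note that $\rho_w\le\rho_v$, because $\cos 2y\le e^{-2y^2}$ for $|y|<\pi/4$.

**Theorem 1** *For every task and leg, $f(x)=J(\boldsymbol\theta(x))$ extends holomorphically to $|\operatorname{Im}z|<\rho$. If $|\operatorname{Im}z|\le r<\rho$, then*
$$|f(z)|\le K_r:=\frac{R\chi(r)}{1-\gamma\chi(r)}.$$

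Given points $x_0,\dots,x_{t-1}$ and $r>0$, define

$$W_t(z)=\prod_{s<t}\tanh^2\frac{\pi(z-x_s)}{4r}.\tag{2}$$

This function has modulus at most one on the strip $|\operatorname{Im}z|\le r$, and exactly one on its boundary.

**Theorem 2** *Let $0<r<\rho$, and let $x_0,\dots,x_{t-1},x$ be distinct reals. Then*
$$\hat f_t(x):=-W_t(x)\sum_{s<t}\operatorname*{Res}_{z=x_s}\left[\frac{f(z)}{W_t(z)}\cdot\frac{\pi/(2r)}{\sinh\big(\pi(z-x)/(2r)\big)}\right]$$
*is a known linear combination of the observations $f(x_s),f'(x_s)$, and*
$$|f(x)-\hat f_t(x)|\le K_rW_t(x).$$

For $t=1$ the error is quadratic in the step, as in the existing bounds. Each further evaluation multiplies it by another factor smaller than one.

For the converse, fix $\boldsymbol\phi_0\in[-M,M]^m$, and put $u=\boldsymbol\phi_0^T\boldsymbol v$ and $\kappa=2\log(1/\gamma)/(1-\gamma^2)\ge1$. A *coordinate* is one of the following functions of $\boldsymbol\theta$, or its negative:

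- at frozen variance, $\ell=u/\sigma$, with width $\rho=\rho_v$;
- at adaptive variance, $\ell_c=\frac12\log\big((u-c)^2+\kappa\sigma^2\big)$ for any $c\in\mathbb R$, with width $\rho=\rho_w$.

**Theorem 3** *Let $\ell$ be a coordinate of width $\rho$, let $r>\rho$, and let $x\in\mathbb R$. Suppose $F$ is holomorphic near the strip $|\operatorname{Im}z|\le r$, bounded by one on it, and real on $\mathbb R$. Then some task has*
$$J(\boldsymbol\theta)=\frac{R}{(1-\gamma)C_r}\,F(\ell(\boldsymbol\theta))\,e^{-(\ell(\boldsymbol\theta)-x)^2/r^2},\qquad C_r=\frac{4r}{\gamma^4(r-\rho)}.$$
*All these tasks have the constant feature $\boldsymbol\phi_0$ and the same deterministic dynamics with a three-dimensional state.*

In particular, neither width in Theorem 1 can be increased.

## 4. Safe Transfer

In this section, we define the problem of reaching a target $\boldsymbol\theta^\star\ne\boldsymbol\theta^0$ under constraint (1). Let $\sigma_0$ and $\sigma_\star$ be the two standard deviations, and put

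$$D=M\|\boldsymbol v^\star-\boldsymbol v^0\|_1,\qquad \bar\sigma=\max\{D,\sigma_0,\sigma_\star\},\qquad d=\log\frac{\bar\sigma^2}{\sigma_0\sigma_\star}.$$

Up to a bounded additive term, $d$ is the distance between $(0,\sigma_0)$ and $(D,\sigma_\star)$ in the hyperbolic half-plane.

The *route* raises $\sigma$ to $\bar\sigma$, moves the mean to $\boldsymbol v^\star$, and lowers $\sigma$ to $\sigma_\star$. Empty legs are omitted. At frozen variance, the route is the single mean leg from $\boldsymbol v^0$ to $\boldsymbol v^\star$. A task is *clear* if $J\ge J(\boldsymbol\theta^0)-B/2$ along the route. The algorithm is not told whether the task is clear.

**Definition 4** *The transfer time $T^\star$ is the least $T$ for which some deterministic algorithm satisfies (1) on every task and deploys $\boldsymbol\theta^\star$ within $T$ updates on every clear task.*

Algorithms need not follow the route. Our lower bounds require arrival only on tasks where *all* policies satisfy $J\ge J(\boldsymbol\theta^0)-B/2$, so they hold for any other choice of route.

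The transfer time is governed by the decreasing function

$$g(x)=-2\log\tanh\frac{\pi x}{4}=4\sum_{k\ge1\text{ odd}}\frac{e^{-k\pi x/2}}{k},\qquad x>0,$$

with $g(0)=\infty$. For real $x$ we have $W_t(x)=\exp\big(-\sum_{s<t}g(|x-x_s|/r)\big)$. Termwise integration gives

$$\int_0^\infty g=\pi,\qquad \int_x^\infty g\le\min\Big\{\frac2\pi g(x),\ \pi e^{-x}\Big\}.\tag{3}$$

For $\lambda>0$, define $0=y_0<y_1<\cdots$ by

$$\sum_{s<t}g(y_t-y_s)=\lambda,\tag{4}$$

and let $N_\lambda(y)$ be the least $t$ with $y_t\ge y$.

**Lemma 5** *For every $y>0$, $N_\lambda(y)/\lambda\to U(y)$ as $\lambda\to\infty$. Here $U$ is the continuous nondecreasing function with $U(0)=0$ and*
$$\int_0^\infty e^{-py}\,dU(y)=\Big(\sum_{k\ge1\text{ odd}}\frac{4p}{k(p+k\pi/2)}\Big)^{-1},\qquad p>0.$$
*Moreover, $y/\pi\le U(y)\le y/\pi+2/\pi^2$.*

## 5. Algorithm

In this section, we keep SEPG's principle of taking the largest permitted step and replace its quadratic bound with Theorem 2.

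**Algorithm 1** Safe transfer with memory

1. **input:** $\boldsymbol\theta^0$, $\boldsymbol\theta^\star$, $B$, $\varepsilon\in(0,1)$
2. **for** each leg of the route, with length $L$ and width $\rho$, **do**
3. $\quad r\leftarrow(1-\varepsilon)\rho$, $\ x_0\leftarrow0$, $\ t\leftarrow1$
4. $\quad$**while** $x_{t-1}<L$ **do**
5. $\qquad x_t\leftarrow$ the largest $x\in(x_{t-1},L]$ with $K_rW_t(x)\le B/4$
6. $\qquad$**if** $\hat f_t(x_t)-K_rW_t(x_t)<J(\boldsymbol\theta^0)-B$ **then** halt
7. $\qquad$deploy $\boldsymbol\theta(x_t)$, and set $t\leftarrow t+1$

**Theorem 6** *Algorithm 1 satisfies (1) on every task. On clear tasks it reaches $\boldsymbol\theta^\star$, using $(U(L/r)+o(1))\Lambda$ updates on each leg as $b\to0$. This count does not depend on the task.*

## 6. Lower Bounds

In this section, we show how little room is left for improvement. On a single leg, Algorithm 1 approaches the optimal constant as $\varepsilon\to0$.

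**Theorem 7** *Suppose that either*

- *the variance is adaptive and $\boldsymbol v^\star=\boldsymbol v^0$, with $L=|w^\star-w^0|$ and $\rho=\rho_w$; or*
- *the variance is frozen, with $L=D/\sigma_0$ and $\rho=\rho_v$.*

*Then*
$$\lim_{b\to0}\frac{T^\star}{\log(1/b)}=U(L/\rho).$$

Over long legs, the best average safe step in the log-standard deviation is thus $\pi\rho_w/\log(1/b)$ to leading order. As $\gamma\to1$, we have $\rho_w\sim\sqrt{1-\gamma}$.

Next, we let the algorithm combine changes of mean and variance freely.

**Theorem 8** *With adaptive variance, $T^\star=\Theta(\log(1/b))$ for every target $\boldsymbol\theta^\star\ne\boldsymbol\theta^0$, and*
$$\frac{d-\log(4e\kappa)}{\pi\rho_w}-\frac2\pi\log(1+d)\le\liminf_{b\to0}\frac{T^\star}{\Lambda}\le\limsup_{b\to0}\frac{T^\star}{\Lambda}\le\frac{d+1}{\pi\rho_w}+\frac6{\pi^2}.$$

Both sides are asymptotic to $2d/(\pi\arccos\gamma^2)$ as $d\to\infty$. For instance, let $\sigma_0=\sigma_\star=\sigma$ and $D/\sigma\to\infty$. The coefficient of $\log(1/b)$ is then asymptotic to

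$$\frac{D/\sigma}{\pi\rho_v}\quad\text{at frozen variance},\qquad\frac{2\log(D/\sigma)}{\pi\rho_w}\quad\text{at adaptive variance}.$$

SEPG's exploratory update also uses a mixed second derivative of $J$. Such information only changes the constant. If all derivatives up to a fixed order $k$ are observed, replace the exponent $2$ in (2) by $k+1$. Use $|W_t|$ in the error bound, and choose the sign in Lemma 12 to make the new policy's performance nonpositive. The same proofs then multiply the limits and bounds in Theorems 7 and 8 by $2/(k+1)$.

Finally, we allow randomization and a constant probability of failure.

**Theorem 9** *Fix $\boldsymbol\theta^\star\ne\boldsymbol\theta^0$, at frozen or adaptive variance. Suppose a randomized algorithm satisfies (1) with probability at least $2/3$ on every task. Suppose also that, on every clear task, it deploys $\boldsymbol\theta^\star$ within $T$ updates with probability at least $2/3$. For all sufficiently small $b$,*
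$$T\ge c_0\,\Lambda/\log^2\Lambda,$$
*where $c_0>0$ depends on neither $b$ nor the algorithm. In the cases of Theorem 7, $c_0$ is a universal multiple of $L/\rho$.*

## 7. Conclusions

With exact evaluations, the square-root dependence of safe steps on the budget can be removed by using past gradients. The optimal deterministic transfer time is logarithmic in $1/b$, and its constant is set by two explicit widths.

We count deployed policies and make no claim about the number of episodes. Extrapolation amplifies evaluation errors, so a sampled version of Algorithm 1 needs its own analysis. The lower bounds do not cover methods that reuse raw trajectories or assume more than boundedness of the reward. Whether randomization really saves any of the factor $\log^2\Lambda$ remains open.

## Appendix A. Proofs

### A.1 Performance bounds

**Proof of Theorem 1** Substitute $z=x+iy$ for $x$ in the Gaussian density, and call the result $\pi_z(a|s)$. On a mean leg,
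$$|\pi_z(a|s)|=\pi_x(a|s)\exp\big(y^2(\boldsymbol e^T\boldsymbol\phi(s))^2/2\big),$$
and $|\boldsymbol e^T\boldsymbol\phi(s)|\le1$. On a variance leg, with $\sigma_x=e^{w\pm x}$,
$$|\pi_z(a|s)|=\frac1{\sqrt{2\pi}\sigma_x}\exp\Big(-\frac{(a-\boldsymbol v^T\boldsymbol\phi(s))^2\cos2y}{2\sigma_x^2}\Big).$$
In both cases $\int|\pi_z(a|s)|\,da\le\chi(y)$ for $|y|<\rho$.

Let $f_h(z)$ be the iterated integral defining $\mathbb E\,\mathcal R(s_h,a_h)$, with $\pi_z$ in place of the policy. Features are bounded, so on compact subsets of the strip $|\pi_z(a|s)|$ has an integrable envelope in $a$ that is independent of $s$. Dominated convergence and Morera's theorem show that $f_h$ is holomorphic.

Integrating backwards from $a_h$ gives $|f_h(z)|\le R\chi(y)^{h+1}$. Hence $\sum_h\gamma^hf_h$ converges uniformly on $|y|\le r$ and is bounded there by $K_r$. ■

**Proof of Theorem 2** The poles at the $x_s$ have order at most two, so their residues involve only $f(x_s)$ and $f'(x_s)$. The only other possible pole of the bracketed function in $|\operatorname{Im}z|\le r$ is at $x$, with residue $f(x)/W_t(x)$.

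Integrate around long rectangles exhausting the strip. The vertical sides contribute nothing in the limit, since $f$ is bounded, $|W_t|\to1$, and the hyperbolic sine grows exponentially. On the horizontal sides, $|W_t|=1$ and $|\sinh(a\pm i\pi/2)|=\cosh a$. Therefore
$$\frac{|f(x)-\hat f_t(x)|}{W_t(x)}\le\frac{2K_r}{2\pi}\int_{\mathbb R}\frac{da}{\cosh a}=K_r.\qquad■$$

### A.2 Construction of tasks

With the constant feature $\boldsymbol\phi_0$, the actions are i.i.d. $\mathcal N(u,\sigma^2)$. We number them $a_1,a_2,\dots$ here. Say that a complex function $f(\boldsymbol\theta)$ has *cost* at most $C$ if there are measurable functions $q_n$, independent of $\boldsymbol\theta$, with
$$f(\boldsymbol\theta)=\sum_{n\ge1}\mathbb E_{\boldsymbol\theta}\,q_n(a_1,\dots,a_n),\qquad\sum_{n\ge1}\gamma^{-n}\sup|q_n|\le C.$$
At frozen variance, the identity is only required for $\sigma=\sigma_0$. Cost is subadditive, and taking real or imaginary parts does not increase it.

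**Lemma 10** *If $f$ is real and has cost at most one, then $Rf/(1-\gamma)$ is the performance of a task whose state after $k$ actions is $S_k=(k,\sum_{i\le k}a_i,\sum_{i\le k}a_i^2)$.*

**Proof** Take the $q_n$ real, and pay $\mathcal R_k=R\sum_{n\le k}\gamma^{1-n}q_n$ for the $k$-th action. Then $|\mathcal R_k|\le R$ and
$$\sum_{k\ge1}\gamma^{k-1}\mathcal R_k=\frac R{1-\gamma}\sum_{n\ge1}q_n.$$
The statistic $S_k$ is sufficient for $(u,\sigma)$, so $\mathbb E[\mathcal R_k|S_k]$ has a version bounded by $R$ that does not depend on $\boldsymbol\theta$. It is a function of $S_{k-1}$ and $a_k$, and we use it as the reward. ■

**Lemma 11** *For a coordinate $\ell$ of width $\rho$ and any $\omega\in\mathbb R$, the function $e^{i\omega\ell}$ has cost at most $2\gamma^{-4}e^{\rho|\omega|}$.*

**Proof** The case $\omega=0$ is immediate, so assume $\omega\ne0$. Write $\bar a_n$ for the average of the first $n$ actions.

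At frozen variance, $e^{i\omega u/\sigma}=e^{\omega^2/(2n)}\,\mathbb E\,e^{i\omega\bar a_n/\sigma}$. Since $\gamma^{-1}=e^{\rho_v^2/2}$, the choice $n=\lceil|\omega|/\rho_v\rceil$ gives cost at most $\gamma^{-n}e^{\omega^2/(2n)}\le\gamma^{-1}e^{\rho_v|\omega|}$.

Now let $\ell=\ell_c$. Put $\alpha=|\omega|\cot(2\rho_w)$ and $h=\lceil\alpha\rceil+2$. Draw an auxiliary vector $\zeta\sim\mathcal N(0,I_h)$, and set
$$Z=\|\zeta\|_2,\qquad n=\max\{h+1,\lceil Z^2/\kappa\rceil\}.$$
Take $h$ orthonormal linear combinations $e_1,\dots,e_h$ of the first $h+1$ actions, each with coefficients summing to zero. Given $\zeta$, they are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\bar a_n$. Define
$$Y=\Big(Z(\bar a_n-c)+\sqrt{\kappa-Z^2/n}\;e_1,\ \sqrt\kappa\,e_2,\ \dots,\ \sqrt\kappa\,e_h\Big).$$
Given $\zeta$, this vector is Gaussian with covariance $\kappa\sigma^2I_h$ and a mean of norm $Z|u-c|$. By rotation invariance, $\|Y\|_2$ is distributed as $\|(u-c)\zeta+\sqrt\kappa\sigma\zeta'\|_2$, where $\zeta'$ is an independent copy of $\zeta$. This is the law of $e^\ell Z$. Hence
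$$e^{i\omega\ell}=\frac{\mathbb E\|Y\|_2^{i\omega}}{\beta},\qquad\beta=\mathbb EZ^{i\omega}=2^{i\omega/2}\,\frac{\Gamma((h+i\omega)/2)}{\Gamma(h/2)}.$$
The choice $q_k=\beta^{-1}\mathbb E_\zeta[\|Y\|_2^{i\omega}\mathbf 1\{n=k\}]$ shows that the cost is at most $\mathbb E[\gamma^{-n}]/|\beta|$.

By the definition of $\kappa$ and the chi-square moment generating function,
$$\mathbb E\gamma^{-n}\le\gamma^{-h-1}+\gamma^{-1}\mathbb E\,e^{(1-\gamma^2)Z^2/2}=2\gamma^{-h-1}.$$
The product formula $|\Gamma(x)/\Gamma(x+iy)|^2=\prod_{j\ge0}(1+y^2/(x+j)^2)$ and $h-2\ge\alpha$ give
$$\begin{aligned}\log\frac1{|\beta|}&=\frac12\sum_{j\ge0}\log\Big(1+\frac{\omega^2}{(h+2j)^2}\Big)\le\frac14\int_\alpha^\infty\log\Big(1+\frac{\omega^2}{t^2}\Big)dt\\&=\frac{|\omega|}2\arctan\frac{|\omega|}\alpha-\frac\alpha4\log\Big(1+\frac{\omega^2}{\alpha^2}\Big)=\rho_w|\omega|+\alpha\log\gamma.\end{aligned}$$
The last step uses $\cos2\rho_w=\gamma^2$. Multiplying the two bounds and using $h\le\alpha+3$ completes the proof. ■

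**Proof of Theorem 3** Let $G(z)=F(z)e^{-(z-x)^2/r^2}$ and $\widehat G(\omega)=\int_{\mathbb R}G(z)e^{-i\omega z}dz$. Shifting the contour to $\operatorname{Im}z=-r\operatorname{sign}\omega$ gives $|\widehat G(\omega)|\le e\sqrt\pi\,r\,e^{-r|\omega|}$.

The representations in Lemma 11 are measurable in $\omega$, so they can be integrated in the inversion formula $G(\ell)=\frac1{2\pi}\int\widehat G(\omega)e^{i\omega\ell}d\omega$. The cost of $G(\ell)$ is therefore at most
$$\frac{e\sqrt\pi\,r}{2\pi}\cdot\frac2{\gamma^4}\cdot\frac2{r-\rho}\le C_r.$$
Apply Lemma 10 to $G(\ell)/C_r$. ■

### A.3 Number of updates of Algorithm 1

**Proof of Lemma 5** Equation (4) has a unique solution $y_t>y_{t-1}$, because $g$ decreases continuously from $\infty$ to $0$. Also $y_t\to\infty$, since $t\,g(y_t)\le\lambda$.

For $y_{t-1}<y\le y_t$, the sum $\sum_{s<t}g(y-y_s)$ is at least $\lambda$. Without its last term, it is at most $\lambda$. Thus, for all $y,\eta>0$,
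$$\sum_{y_s<y}g(y-y_s)\ge\lambda,\qquad\sum_{y_s<y-\eta}g(y-y_s)\le\lambda+g(\eta).$$
Let $\Phi_\lambda(p)=\lambda^{-1}\sum_se^{-py_s}$. Integrating both inequalities against $e^{-py}$ yields
$$\Phi_\lambda(p)\int_0^\infty e^{-px}g(x)\,dx\ge\frac1p,\qquad\Phi_\lambda(p)\int_\eta^\infty e^{-px}g(x)\,dx\le\frac{1+g(\eta)/\lambda}{p}.$$
Letting $\lambda\to\infty$ and then $\eta\to0$ shows that $\Phi_\lambda(p)\to\big(p\int_0^\infty e^{-px}g(x)dx\big)^{-1}$, which is the stated expression.

We use the continuity theorem for Laplace transforms (Feller, 1971, Section XIII.1). It states that if the transforms of measures on $[0,\infty)$ have finite limits for all $p>0$, then the limit is the transform of a measure $dU$, and the distribution functions converge at the continuity points of $U$.

By uniqueness of Laplace transforms, $\int_{[0,y)}g(y-x)\,dU(x)=1$ for almost every $y>0$. An atom of $dU$ would contradict this just to its right, because $g(0+)=\infty$. So $U$ is continuous, $U(0)=0$, and $N_\lambda(y)/\lambda\to U(y)$ for every $y>0$.

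Integrating the last identity over $(0,y)$ gives
$$y=\pi U(y)-\int_0^y\Big(\int_{y-x}^\infty g\Big)\,dU(x).$$
By (3), the subtracted term lies in $[0,2/\pi]$ for almost every $y$. The bounds on $U$ follow for all $y$ by continuity. ■

**Proof of Theorem 6** Theorem 2 and the test in line 6 ensure (1). On a clear task,
$$\hat f_t(x_t)-K_rW_t(x_t)\ge f(x_t)-2K_rW_t(x_t)\ge J(\boldsymbol\theta^0)-B,$$
so the algorithm never halts early. For small $b$, line 5 gives $x_t=\min\{L,ry_t\}$, with $\lambda=\log(4K_r/B)=\Lambda+O(1)$ in (4). The leg takes $N_\lambda(L/r)$ updates, and Lemma 5 applies. ■

### A.4 Deterministic lower bounds

From now on, $\boldsymbol\phi_0=M\operatorname{sign}(\boldsymbol v^\star-\boldsymbol v^0)$, so the action means of the two policies satisfy $u^\star-u^0=D$. Consider a deterministic algorithm that is safe on every task. Run it on the task of Lemma 10 with zero rewards, which is clear, and suppose that $\boldsymbol\theta^T=\boldsymbol\theta^\star$.

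**Lemma 12** *Let $\ell$ be a coordinate of width $\rho$, let $r>\rho$, and put $x_t=\ell(\boldsymbol\theta^t)$. For $1\le t\le T$,*
$$\sum_{s<t}g\big(|x_t-x_s|/r\big)\ge\lambda:=\Lambda-\log C_r.$$

**Proof** Apply Theorem 3 with $F=-W_t$ and $x=x_t$. The resulting performance and its gradient vanish at $\boldsymbol\theta^0,\dots,\boldsymbol\theta^{t-1}$. The algorithm receives the same answers as under zero rewards, so it deploys $\boldsymbol\theta^t$ on this task too. Constraint (1) then requires $W_t(x_t)/C_r\le b$. ■

We take $b$ small enough that $\lambda>0$.

**Proof of Theorem 7** At frozen variance, take $\ell=u/\sigma$. In the other case, take $\ell=\pm\ell_{u^0}$ with the sign of $w^\star-w^0$. Either way, $x_T-x_0=L$.

We claim that $x_t-x_0\le ry_t$, with $y_t$ from (4). Suppose this holds before time $t$ and fails at $t$. Then $(x_t-x_s)/r>y_t-y_s$ for every $s<t$. The sum in Lemma 12 is then less than $\lambda$, a contradiction.

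Hence $T\ge N_\lambda(L/r)$, and $\liminf T^\star/\Lambda\ge U(L/r)$ for every $r>\rho$. Theorem 6 gives $\limsup T^\star/\Lambda\le U(L/r)$ for every $r<\rho$. Continuity of $U$ finishes the proof. ■

**Proof of Theorem 8** The variance legs of the route have total length $d$, and its mean leg has length $D/\bar\sigma\le1$. The upper bound follows from Theorem 6, Lemma 5 and $\rho_w\le\rho_v$.

Since $(u^0,\sigma_0)\ne(u^\star,\sigma_\star)$, some coordinate $\pm\ell_c$ is larger at $\boldsymbol\theta^\star$ than at $\boldsymbol\theta^0$. The induction in the previous proof, applied to this coordinate, gives $T^\star=\Omega(\Lambda)$.

For the quantitative lower bound, we count the updates needed to leave the start and those needed to approach the target. Fix $r>\rho_w$ and define
$$\ell^{(1)}=\ell_{u^0},\qquad\ell^{(2)}=-\ell_{u^\star},$$
$$E=\max\{D,\sqrt\kappa\sigma_0,\sqrt\kappa\sigma_\star\},\qquad A=\log2+r\log(1+d).$$
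Consider the possibly empty intervals
$$I_1=\big(\log(\sqrt\kappa\sigma_0),\ \log E-A\big),\qquad I_2=\big(A-\log E,\ -\log(\sqrt\kappa\sigma_\star)\big).$$
Since $E\ge\bar\sigma$, their total length is at least $X:=d-\log\kappa-2A$.

If $I_1$ is nonempty, then $E=\max\{D,\sqrt\kappa\sigma_\star\}$, so $\log E\le\ell^{(1)}(\boldsymbol\theta^\star)$. Symmetrically, if $I_2$ is nonempty, then $\ell^{(2)}(\boldsymbol\theta^0)\le-\log E$. Thus $I_j\subseteq(\ell^{(j)}(\boldsymbol\theta^0),\ell^{(j)}(\boldsymbol\theta^\star))$ for $j=1,2$.

For $y\in I_j$, apply Lemma 12 at the first time that $\ell^{(j)}(\boldsymbol\theta^t)\ge y$. Monotonicity of $g$ gives
$$\sum_{s<T:\ \ell^{(j)}(\boldsymbol\theta^s)<y}g\Big(\frac{y-\ell^{(j)}(\boldsymbol\theta^s)}r\Big)\ge\lambda.$$
Integrate over $y\in I_j$ and add the two inequalities. By (3), each index $s$ contributes at most $\pi r$ to each integral.

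Suppose that $s$ contributes to both. Then both intervals are nonempty, so $E=D$. Moreover, $|u^s-u^0|\le\exp\ell^{(1)}(\boldsymbol\theta^s)<D/2$. This implies $|u^s-u^\star|>D/2$, and so $\ell^{(2)}(\boldsymbol\theta^s)<\log2-\log D$. That value lies at least $r\log(1+d)$ below $I_2$. By (3), the contribution of $s$ to the second integral is at most $\pi r/(1+d)$.

We conclude that
$$\lambda X\le T\pi r\Big(1+\frac1{1+d}\Big).$$
As $X\le d$, this yields $T\ge\lambda(X-1)/(\pi r)$. Let $b\to0$ and then $r\downarrow\rho_w$. ■

### A.5 Randomized lower bound

**Proof of Theorem 9** We surround the target with an unsafe region of random size and hide its edge in a small random perturbation.

Take a coordinate $\ell$ with $L=\ell(\boldsymbol\theta^\star)-\ell(\boldsymbol\theta^0)>0$, as in Section A.4, and put $n=\lfloor L\Lambda/(2\pi\rho)\rfloor$. Suppose that $T\le c_1n/\log^2n$ for a small universal constant $c_1$. It suffices to reach a contradiction for small $b$. We extend the algorithm arbitrarily to histories that come from no task, and let it repeat its last policy if it halts.

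*Step 1: polynomial tasks.* Let $z(\boldsymbol\theta)\in[-\pi,\pi]$ represent $\pi(\ell(\boldsymbol\theta)-\ell(\boldsymbol\theta^\star))/L$ modulo $2\pi$. The target is at $0$ and the start is at $\pm\pi$.

Identify a real trigonometric polynomial $P$ of degree at most $n$ with its coefficient vector in the basis $1,\cos jz,\sin jz$. Parseval's identity gives $\|P\|_2\le\sqrt2\sup|P|$. By Lemma 11, each basis function has cost at most $2\gamma^{-4}b^{-1/2}$. Since $n=O(\Lambda)$, Lemma 10 shows that, for small $b$, $J=B\,P(z(\boldsymbol\theta))$ is a performance function whenever $\|P\|_1\le n$.

Let $\xi\sim\mathcal N(0,I_{2n+1})$. The event $\mathcal G=\{\|\xi\|_1\le n^2/4\}$ has probability $1-o(1)$. Under the *null law*, $P=\xi/n^2$. On $\mathcal G$ we have $|P|\le1/4$, so this is a clear task.

*Step 2: the unsafe region.* Let $k=\lceil5\log n\rceil$. For $0<\delta\le\pi$, define
$$\psi_\delta(z)=\Big(\frac{\sin(qz/2)}{q\sin(z/2)}\Big)^{2k},\qquad q=\lceil e\pi/\delta\rceil.$$
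This polynomial has degree at most $e\pi k/\delta$, takes values in $[0,1]$, and equals one at zero. It is at most $n^{-10}$ for $\delta\le|z|\le\pi$.

Put $\Delta=2e\pi k/n$, so that $\psi_\Delta$ has degree at most $n/2$. Its complex Fourier coefficients sum to one, and each is bounded in modulus by its mean. The mean is therefore at least $1/(n+1)$. For $a\in(0,\pi)$, define
$$F_a(z)=\frac{\int_{-a}^a\psi_\Delta(z-y)\,dy}{\int_{-\pi}^\pi\psi_\Delta(y)\,dy}\in[0,1].$$
Then $F_a\le2n^{-9}$ for $|z|\ge a+\Delta$, and $F_a\ge1-2n^{-9}$ for $|z|\le a-\Delta$.

Under the *alternative law*, $P=\xi/n^2-2F_a$. On $\mathcal G$ this is also a task, since $\|F_a\|_1=O(\sqrt n)$.

*Step 3: choice of $a$.* Write $z_t=z(\boldsymbol\theta^t)$ and $\delta_t=\big||z_t|-a\big|$. Let $\tau$ be the first time that $|z_t|\le a$, and define
$$\mathcal E=\Big\{\tau\le T,\ \ \sum_{t\le\tau}\frac1{\delta_t}\le\frac1{2\Delta}\Big\}.$$
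Under the null law, $\tau\le T$ with probability at least $2/3-o(1)$, and the run does not depend on $a$.

For $a$ uniform on $(0,\pi)$, each $\min\{n,1/\delta_t\}$ has expectation $O(\log n)$. Since $n>1/(2\Delta)$, Markov's inequality shows that $\sum_{t\le T}1/\delta_t>1/(2\Delta)$ with probability $O((T+1)\Delta\log n)$. This is at most $1/6$ if $c_1$ is small and $n$ is large. We can thus fix $a$ such that $\mathcal E\cap\mathcal G$ has null probability at least $1/2-o(1)$.

*Step 4: the region is hidden until it is entered.* On $\mathcal E$, every $\delta_t$ with $t\le\tau$ is at least $2\Delta$. Define
$$H(z)=F_a(z)\Big(1-\prod_{t<\tau}\big(1-\psi_{\delta_t/2}(z-z_t)\big)\Big).$$
Its degree is at most $n/2+2e\pi k\sum_{t<\tau}1/\delta_t\le n$. The product vanishes to second order at each $z_t$ with $t<\tau$, so $H$ and $F_a$ have the same value and derivative there.

Moreover, $|H|\le2n^{-9}$ everywhere. For $|z|\ge a+\Delta$, this follows from the bound on $F_a$. Any other $z$ is at circular distance at least $\delta_t-\Delta\ge\delta_t/2$ from each $z_t$ with $t<\tau$, so the second factor is at most $Tn^{-10}\le n^{-9}$.

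The answers before time $\tau$ are determined by the linear measurements $P(z_t),P'(z_t)$ for $t<\tau$. Let $\Pi$ be the orthogonal projection onto their span in coefficient space. The alternative law shifts $\xi$ by $\mu=-2n^2F_a$. On $\mathcal E$,
$$\|\Pi\mu\|_2=2n^2\|\Pi H\|_2\le6n^{-7}.$$

Condition on the algorithm's coins and on these measurements, which together determine $\mathcal E$. Under the null law, $(I-\Pi)\xi$ remains standard Gaussian on $\ker\Pi$, by induction over the measurements. The Gaussian likelihood ratio therefore gives
$$\Pr_{\rm alt}(\mathcal E)=\mathbb E_{\rm null}\Big[\mathbf 1_{\mathcal E}\exp\big(\langle\Pi\mu,\xi\rangle-\tfrac12\|\Pi\mu\|_2^2\big)\Big].$$
On $\mathcal E\cap\mathcal G$ the exponent is $O(n^{-5})$. Hence $\Pr_{\rm alt}(\mathcal E)\ge1/2-o(1)$.

*Step 5: violation.* Under the alternative law, on $\mathcal E\cap\mathcal G$ we have $F_a(z_0)=o(1)$ and $F_a(z_\tau)=1-o(1)$. Therefore
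$$J(\boldsymbol\theta^\tau)-J(\boldsymbol\theta^0)\le B\big(\tfrac12-2+o(1)\big)<-B.$$
Averaging over $\xi\in\mathcal G$ yields a fixed task on which (1) fails with probability at least $1/2-o(1)>1/3$. This is the required contradiction. ■
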